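\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\EA}{\mathbf{E}}
\newcommand{\MEq}[1]{\stackrel{\mathrm{(#1)}}{=}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}

\begin{document}

\title{A Short Proof of Exponential Secrecy for the Shannon Cipher System
under Code-Independent Side-Channel Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oohama and Santoso (2018) gave exponential bounds on the decoding error and
the information leakage of a finite, memoryless Shannon cipher system. In
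their model the ciphertext is compressed by an affine map, and the adversary
holds a rate-limited description of a noisy copy of the key. Their proof rests
on the exponential strong converse for one helper source coding. We give a
short, self-contained proof in which that converse is replaced by one norm
inequality. For a single letter it follows from H\"older's inequality, and it
extends to blocks by the triangle inequality. We obtain the same error
exponent, a secrecy exponent at least as large, and smaller prefactors,
provided that the adversary's encoder is fixed before the code is selected.
The original argument also needs this condition, although the original
statement omits it. We show by an example that the statement is false
without it.
\end{abstract}

\section{Introduction}

This paper concerns a Shannon cipher system whose key $K^n$ leaks through a
side channel. The adversary sees a noisy version $Z^n$ of the key and keeps a
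description $M$ of it at rate at most $R_\A$. Oohama and Santoso \cite{OS}
proposed to protect the plaintext by compressing the ciphertext to rate $R$
with an affine map. Their main result \cite[Theorem 2]{OS} bounds the decoding
error with an exponent $E$ and the leakage with an exponent $F$.

The hard part is to bound the adversary's knowledge of $K^n$ by a
single-letter quantity. Building on Watanabe and Oohama \cite{WO}, the proof in
\cite{OS} reduces this to a tail probability from the one helper problem of
Ahlswede and K\"orner \cite{AK} and Wyner \cite{Wy}. It then appeals to the
proof of Oohama's exponential strong converse \cite{Oo}, which uses
information spectrum bounds and a recursively defined sequence of tilted
distributions.

Other converses for the one helper problem are now available. Liu, van Handel
and Verd\'u \cite{LHV} obtained a second-order converse from functional
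inequalities, including reverse hypercontractivity. The closest later work is
that of Takeuchi and Watanabe \cite{TaW}, who found the exact strong converse
exponent by the change of measure method of Gu and Effros \cite{GE} and Tyagi
and Watanabe \cite{TyW}. They condition on correct decoding, which destroys
independence and the Markov structure. They then single-letterize by chain
rules, with auxiliary variables $(M,K^{t-1},Z^{t-1})$ and a penalty for the
lost Markov chain. To use their result here, one must also convert the leakage
into a tail probability and compare the resulting exponent with $F$.

Our proof works under the original distribution throughout. Hashing bounds the
leakage by a moment of $p_{K^n|M}(K^n|M)$, and Proposition~\ref{pro:norm}
bounds that moment directly. We need no tail probability, no change of measure
and no auxiliary variable built from past symbols. No coding theorem or
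converse is quoted.

Several ingredients are classical. The minimum entropy decoder for linear
codes is due to Csisz\'ar \cite{Cs}. The hashing estimate is that of Hayashi
\cite{Ha}, in the line of Bennett et al.\ \cite{BBCM}. Both are used in
\cite{OS}, and we include their short proofs. Bounding a maximum over messages
by an $\ell^r$ norm goes back to Arimoto \cite{Ar}. Extending a norm inequality
to products by Minkowski's inequality is the standard device of Bonami
\cite{Bo} and Beckner \cite{Be}. Our contribution is to find a mixed norm
inequality which extends in this way, and whose constant is bounded through
Oohama's single-letter function by one use of H\"older's inequality.

The statement of \cite[Theorem 2]{OS} needs one correction. Read literally, it
provides a deterministic code that is secure against all rate-limited
encoders, including those designed for that code. Its proof fixes the
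adversary's encoder first and selects the code afterwards. The literal
statement is false (Theorem~\ref{th:counter}), so we do not prove it. We prove
the theorem in the order its proof supports, with no loss in exponents or
prefactors (Corollary~\ref{cor:OS}). This follows from a stronger result: one
publicly randomized code works for every adversary whose encoder does not
depend on the random choice (Theorem~\ref{th:main}).

\section{Problem Formulation}

\subsection{Preliminaries}

Let $\X$ be a finite field, with addition $\oplus$ and subtraction $\ominus$,
and let $\Z$ be a finite set. Logarithms are natural unless a base is shown.
We write $\bar\mu=1-\mu$, $\bar\alpha=1-\alpha$ and $[t]^+=\max\{t,0\}$. For a
function or vector $f$ on a finite set, $\|f\|_s=(\sum_i|f(i)|^s)^{1/s}$ and
$\|f\|_\infty=\max_i|f(i)|$. We set $1/\infty=0$. An expectation is a sum over
the outcomes of positive probability.

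\subsection{Basic System Description}

The model is that of \cite{OS}. The source $X^n$ and the key $K^n$ are i.i.d.\
sequences over $\X$ with distributions $p_X$ and $p_K$, and the ciphertext is
$C^n=X^n\oplus K^n$. The key is uniform in \cite{OS}, but we allow any $p_K$.

\noindent\underline{\it Side-Channel Attacks:}
A memoryless channel $W$ from $\X$ to $\Z$ turns $K^n$ into $Z^n$, and
$(K^n,Z^n)$ is independent of $X^n$. We write $p_{ZK}(z,k)=p_K(k)W(z|k)$ and
discard the symbols $z$ with $p_Z(z)=0$. The adversary $\A$ keeps
$M=\varphi_\A^{(n)}(Z^n)$. Its encoder $\varphi_\A^{(n)}$ belongs to
$\mathcal{F}_\A^{(n)}(R_\A)$, the class of maps from $\Z^n$ to a set of at most
$\e^{nR_\A}$ elements.

\subsection{Affine Encoder as Privacy Amplifier}

An affine code consists of an encoder $\varphi^{(n)}(c^n)=c^nA\oplus b^m$,
where $A$ is an $n\times m$ matrix over $\X$, and a decoder
$\psi^{(n)}:\X^m\to\X^n$. The sender publishes
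$\widetilde C^m=\varphi^{(n)}(C^n)$. The receiver uses the key to compute
$\widetilde C^m\ominus\varphi^{(n)}(K^n)=X^nA$ and then applies $\psi^{(n)}$.

\noindent\underline{\it On Reliability and Security:}
The error probability and the leakage are
\[
p_{\rm e}:=\Pr[\psi^{(n)}(X^nA)\neq X^n],\qquad
\Delta^{(n)}:=I(X^n;\widetilde C^m,M).
\]
Neither depends on $b^m$. When needed, we write the leakage as
$\Delta^{(n)}(A,\varphi_\A^{(n)}|p_X)$. The following notion from \cite{OS} is
used only to discuss the original statement.

\begin{definition}
A pair $(R_\A,R)$ lies in $\mathcal{R}_{\sf Sys}(p_X,p_K,W)$ if some sequence of
affine codes has this property: for each $\epsilon>0$ and all large $n$, we have
$(m/n)\log|\X|\leq R+\epsilon$, $p_{\rm e}\leq\epsilon$, and
$\Delta^{(n)}\leq\epsilon$ for all
$\varphi_\A^{(n)}\in\mathcal{F}_\A^{(n)}(R_\A+\epsilon)$.
\end{definition}

\section{Main Results}

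We begin with the exponents of \cite{OS}. The error exponent is
\[
E(R|p_X):=\min_{\overline p}
\left\{[R-H(\overline p)]^++D(\overline p\|p_X)\right\},
\]
where $\overline p$ ranges over the distributions on $\X$. It is positive when
$R>H(X)$. Let $\mathcal{Q}$ be the set of distributions
$q(u,z,k)=q_{UZ}(u,z)p_{K|Z}(k|z)$ with $|\mathcal{U}|\leq|\Z|$. For
$(\mu,\alpha)\in[0,1]^2$, put
\begin{equation}
\Omega^{(\mu,\alpha)}:=-\log\sup_{q\in\mathcal{Q}}\Ex_q\left[
\left(\frac{p_Z(Z)}{q_Z(Z)}\right)^{\bar\alpha}
\left(\frac{p_Z(Z)}{q_{Z|U}(Z|U)}\right)^{\alpha\mu}
q_{K|U}(K|U)^{\alpha\bar\mu}\right].
\label{eq:Omega}
\end{equation}
Let $\tilde\Omega^{(\mu,\alpha)}$ be the same quantity with the supremum
restricted to $q_Z=p_Z$. Both functions come from \cite{Oo}. The secrecy
exponent $F$ of \cite{OS} and our exponent $G$ are
\begin{align*}
F(R_\A,R|p_K,W)&:=\sup_{(\mu,\alpha)\in[0,1]^2}
\frac{\Omega^{(\mu,\alpha)}-\alpha(\mu R_\A+\bar\mu R)}{2+\alpha\bar\mu},\\
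G(R_\A,R|p_K,W)&:=\sup_{(\mu,\alpha)\in[0,1]^2}
\frac{\tilde\Omega^{(\mu,\alpha)}-\alpha(\mu R_\A+\bar\mu R)}{1+\alpha}.
\end{align*}

\begin{property}\label{pr:basic}
$\quad$
\begin{itemize}
\item[a)] $G(R_\A,R|p_K,W)\geq F(R_\A,R|p_K,W)$.
\item[b)] If $q(u,z,k)=q(u|z)p_{ZK}(z,k)$, where $u$ ranges over a finite set
of any size, then
\[
\Ex_q\left[\left(\frac{p_Z(Z)}{q(Z|U)}\right)^{\alpha\mu}
q(K|U)^{\alpha\bar\mu}\right]\leq\exp\{-\tilde\Omega^{(\mu,\alpha)}\}.
\]
\end{itemize}
\end{property}

\begin{IEEEproof}
a) The choice $\alpha=0$ gives $G\geq0$, so only the terms of $F$ with a
positive numerator matter. For these, use
$\tilde\Omega^{(\mu,\alpha)}\geq\Omega^{(\mu,\alpha)}$ and
$1+\alpha\leq2+\alpha\bar\mu$.

b) This is the usual cardinality reduction. Keep the distributions
$q(z,k|u)$ fixed and vary $q_U\geq0$ subject to the $|\Z|$ equations
$\sum_uq_U(u)q(z|u)=p_Z(z)$, which imply $\sum_uq_U(u)=1$. The expectation is
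linear in $q_U$, so it is largest at a vertex of this polytope. A vertex has at
most $|\Z|$ nonzero coordinates.
\end{IEEEproof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $n\geq1$, $R>0$ and $m=\lfloor nR/\log|\X|\rfloor$. There is a set
$\mathcal{C}_n$ containing at least half of all $n\times m$ matrices, each
equipped with a decoder, which depends only on $(n,R,\X)$ and has the following
properties.
\begin{itemize}
\item[a)] For every $A\in\mathcal{C}_n$ and every $p_X$,
\[
p_{\rm e}\leq2|\X|(n+1)^{2|\X|}\,\e^{-nE(R|p_X)}.
\]
\item[b)] For every $(p_K,W)$, every $R_\A>0$ and every fixed
$\varphi_\A^{(n)}\in\mathcal{F}_\A^{(n)}(R_\A)$,
\[
\frac1{|\mathcal{C}_n|}\sum_{A\in\mathcal{C}_n}\sup_{p_X}
\Delta^{(n)}(A,\varphi_\A^{(n)}|p_X)\leq3nR\,\e^{-nG(R_\A,R|p_K,W)}.
\]
\end{itemize}
\end{theorem}

If $A$ is drawn uniformly from $\mathcal{C}_n$, independently of everything
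else, then part b) bounds $I(X^n;\widetilde C^m,M,A)$. Thus the adversary may
learn $A$ once it has stored $M$. For deterministic codes we obtain the bounds
of \cite[Theorem 2]{OS}, whose correction terms are
\[
\delta_{1,n}:=\frac1n\log\left[\e(n+1)^{2|\X|}\{(n+1)^{|\X|}+1\}\right],\qquad
\delta_{2,n}:=\frac1n\log\left[5nR\{(n+1)^{|\X|}+1\}\right].
\]

\begin{corollary}\label{cor:OS}
Let $R_\A,R>0$, $(p_K,W)$ and $n\geq1$ be arbitrary. Fix any encoder in
$\mathcal{F}_\A^{(n)}(R_\A)$, or more generally any list of at most
$(n+1)^{|\X|}+1$ such encoders. Then there is an affine code with
$(m/n)\log|\X|\leq R$ such that, for every $p_X$ and every encoder in the list,
\begin{align}
p_{\rm e}&\leq\e^{-n[E(R|p_X)-\delta_{1,n}]},\label{eq:err}\\
\Delta^{(n)}&\leq\e^{-n[F(R_\A,R|p_K,W)-\delta_{2,n}]}.\label{eq:sec}
\end{align}
\end{corollary}

\begin{IEEEproof}
Sum the bound of Theorem~\ref{th:main} b) over the list, and take an
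$A\in\mathcal{C}_n$ at which the sum is at most its average. Since $G\geq F$,
this gives (\ref{eq:sec}). Part a) gives (\ref{eq:err}), because
$2|\X|\leq\e(n+1)^{|\X|}$.
\end{IEEEproof}

The statement in \cite{OS} restricts $p_X$ by the condition
$(R_\A,R)\in\mathcal{R}_{\sf Sys}(p_X,p_K,W)$, which we do not need. On the
other hand, it asserts (\ref{eq:sec}) for one deterministic code and all of
$\mathcal{F}_\A^{(n)}(R_\A)$. The code is selected in \cite[Lemma 8]{OS} by
averaging an expression that contains a single $\varphi_\A^{(n)}$, so it
depends on that encoder. It is a familiar fact that hashing can fail when the
leakage depends on the hash function. The next theorem shows that it does fail
under the exact hypotheses of \cite{OS}.

\begin{theorem}\label{th:counter}
Let $\X=\mathbb{F}_4$, let $K$ be uniform, and let $Z$ be the coset
$K\oplus\mathbb{F}_2$. Let $R=\frac32\log2$ and $R_\A=\frac14\log2$. Then
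$F(R_\A,R|p_K,W)>0$, and there are $p_X$ and $c>0$ such that the following
hold.
\begin{itemize}
\item[a)] $H(X)<R$ and $(R_\A,R)\in\mathcal{R}_{\sf Sys}(p_X,p_K,W)$.
\item[b)] For every sequence of affine codes satisfying (\ref{eq:err}) and all
large $n$, some one-bit encoder in $\mathcal{F}_\A^{(n)}(R_\A)$ achieves
$\Delta^{(n)}\geq c$.
\end{itemize}
\end{theorem}

Theorem~\ref{th:counter} is proved in the Appendix and plays no part in the
proof of Theorem~\ref{th:main}.

\section{Proofs of the Results}

This section contains the whole proof of Theorem~\ref{th:main}.

\subsection{Random Coding Arguments}

Put $L:=|\X|^m$, so that $\e^{nR}/|\X|\leq L\leq\e^{nR}$. Let $A$ be uniform
over all $n\times m$ matrices, and let $\EA$ denote the average over $A$. For
distinct $x,x'\in\X^n$ the vector $(x\ominus x')A$ is uniform on $\X^m$. Hence
\begin{equation}
\Pr[xA=x'A]=1/L.\label{eq:coll}
\end{equation}

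\noindent\underline{\it Error Probability Bound:}
For $x\in\X^n$, let $P_x$ be its empirical distribution (type), and put
$H(x):=H(P_x)$. Given $xA$, the decoder outputs a preimage with the least value
of $H$, breaking ties by a fixed rule.

\begin{lemma}\label{lem:err}
At least half of the matrices $A$ satisfy the bound of
Theorem~\ref{th:main} a) for all $p_X$ simultaneously.
\end{lemma}

\begin{IEEEproof}
There are at most $J:=(n+1)^{|\X|}$ types, and $\e^{-nH(x)}=P_x^n(x)$. Each
type therefore contributes at most one to the sum $\sum_x\e^{-nH(x)}$, so this
sum is at most $J$. In particular, at most $J\e^{nH(x)}$ sequences $x'$ have
$H(x')\leq H(x)$. By (\ref{eq:coll}), the probability over $A$ that $x$ is
decoded wrongly is at most
\[
\min\{1,J\e^{nH(x)}/L\}\leq|\X|J\,\e^{-n[R-H(x)]^+}.
\]
It follows that
\[
S(A):=\sum_{x\text{ decoded wrongly}}\e^{-nH(x)+n[R-H(x)]^+}
\]
satisfies $\EA[S(A)]\leq|\X|J^2$. By Markov's inequality, $S(A)\leq2|\X|J^2$
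for at least half of the matrices. For any $p_X$, the identity
$p_X^n(x)=\e^{-n[H(x)+D(P_x\|p_X)]}$ and the definition of $E$ give
$p_{\rm e}\leq S(A)\e^{-nE(R|p_X)}$.
\end{IEEEproof}

\noindent\underline{\it Leakage Bound:}
Let $M$ be a fixed function of $Z^n$. For each matrix $A$, put
$\Lambda(A):=\log L-H(K^nA|M)\geq0$.

\begin{lemma}\label{lem:hash}
For every $A$ and $p_X$ we have $\Delta^{(n)}\leq\Lambda(A)$. Moreover, for
every $s\in[1,\infty]$,
\[
\EA[\Lambda(A)]\leq\frac{nR}{\log2}\,\e^{nR/s}\,
\Ex\left[p_{K^n|M}(K^n|M)^{1/s}\right].
\]
\end{lemma}

\begin{IEEEproof}
Since $X^n$ is independent of $(K^n,M)$, we have
$\Delta^{(n)}=H(\widetilde C^m|M)-H(K^nA|M)\leq\Lambda(A)$. Writing $p$ for the
distribution of $(M,K^n)$, we get
\begin{align*}
\EA[\Lambda(A)]
&=\sum_{u,k}p(u,k)\,\EA\Bigl[\log\Bigl(L\sum_{k':\,k'A=kA}p(k'|u)\Bigr)\Bigr]\\
&\MLeq{a}\sum_{u,k}p(u,k)\log\bigl(1+(L-1)p(k|u)\bigr)
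\MLeq{b}(\log_2L)\sum_{u,k}p(u,k)\bigl(Lp(k|u)\bigr)^{1/s}.
\end{align*}
Step (a) uses Jensen's inequality and (\ref{eq:coll}). Step (b) is trivial for
$L=1$. For $L\geq2$ and $0<\xi\leq1$, it holds because
\[
\log(1+(L-1)\xi)\leq\min\{\log L,L\xi\}\leq(\log_2L)\min\{1,L\xi\}
\leq(\log_2L)(L\xi)^{1/s}.
\]
The bound $L\leq\e^{nR}$ finishes the proof.
\end{IEEEproof}

\subsection{A Mixed Norm Inequality}

Fix $(\mu,\alpha)\in[0,1]^2$, and define $r,s\in[2,\infty]$ and $\gamma$ by
\[
\frac1r=\frac{\alpha\mu}{1+\alpha},\qquad
\frac1s=\frac{\alpha\bar\mu}{1+\alpha},\qquad
\gamma=\exp\left\{-\frac{\tilde\Omega^{(\mu,\alpha)}}{1+\alpha}\right\}.
\]
Then $\frac1{1+\alpha}+\frac1r+\frac1s=1$. For a function $f$ on $\X^n$, put
$T_nf(z^n):=\Ex[f(K^n)|Z^n=z^n]$.

\begin{proposition}\label{pro:norm}
For every $n\geq1$ and every finite family $(f_u)_u$ of nonnegative functions
on $\X^n$,
\begin{equation}
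\Ex\left[\bigl\|(T_nf_u(Z^n))_u\bigr\|_r\right]
\leq\gamma^n\,\bigl\|(\|f_u\|_s)_u\bigr\|_r.
\label{eq:norm}
\end{equation}
\end{proposition}

\begin{IEEEproof}
\emph{One letter.} Let $n=1$. Dropping the zero functions, we may assume that
$N_u:=\|f_u\|_s>0$ for all $u$. For each $z$, let $q(u|z)$ be the distribution
proportional to $(T_1f_u(z))^r$. If $r=\infty$, or if all $T_1f_u(z)$ vanish,
take instead a point mass at a $u$ that maximizes $T_1f_u(z)$. In every case,
\[
\bigl\|(T_1f_v(z))_v\bigr\|_r=q(u|z)^{-1/r}\,T_1f_u(z)
\quad\text{whenever }q(u|z)>0.
\]
With $q(u,z,k):=q(u|z)p_{ZK}(z,k)$, the left side of (\ref{eq:norm}) therefore
equals
\[
\Ex_q\left[\frac{f_U(K)}{q(U|Z)^{1/r}}\right]
=\Ex_q\Biggl[\,
\underbrace{\left(\frac{q(U)}{q(U|Z)}\right)^{1/r}q(K|U)^{1/s}}_{V_1}\cdot
\underbrace{\frac{N_U}{q(U)^{1/r}}}_{V_2}\cdot
\underbrace{\frac{f_U(K)}{N_U\,q(K|U)^{1/s}}}_{V_3}\,\Biggr].
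\]
Since $q(u)/q(u|z)=p_Z(z)/q(z|u)$, Property~\ref{pr:basic} b) says that
$\|V_1\|_{L^{1+\alpha}(q)}\leq\gamma$. In the norms of the other two factors
the probabilities cancel, leaving
\[
\|V_2\|_{L^r(q)}\leq\|(N_u)_u\|_r,\qquad\|V_3\|_{L^s(q)}\leq1.
\]
These two bounds also hold when $r$ or $s$ is infinite. H\"older's inequality
with exponents $(1+\alpha,r,s)$ now gives (\ref{eq:norm}).

\emph{Induction.} Let $n\geq2$ and fix $z^{n-1}$. Define
\[
g_u(k):=\Ex[f_u(K^{n-1},k)|Z^{n-1}=z^{n-1}],\qquad
h_u(k^{n-1}):=\|f_u(k^{n-1},\cdot)\|_s.
\]
The pairs $(K_t,Z_t)$ are independent, so
$T_nf_u(z^{n-1},z_n)=T_1g_u(z_n)$. Hence
\[
\Ex\left[\bigl\|(T_nf_u(z^{n-1},Z_n))_u\bigr\|_r\right]
\MLeq{a}\gamma\,\bigl\|(\|g_u\|_s)_u\bigr\|_r
\MLeq{b}\gamma\,\bigl\|(T_{n-1}h_u(z^{n-1}))_u\bigr\|_r.
\]
Step (a) is the one-letter case. Step (b) is the triangle inequality for
$\|\cdot\|_s$, since $g_u$ is an average of the functions
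$f_u(k^{n-1},\cdot)$. Now average over $z^{n-1}$, apply the induction
hypothesis to $(h_u)_u$, and note that $\|h_u\|_s=\|f_u\|_s$.
\end{IEEEproof}

\subsection{Explicit Upper Bound of the Leakage}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $\mathcal{C}_n$ be the set of matrices in Lemma~\ref{lem:err}, so that part
a) holds. For part b), fix $(\mu,\alpha)$. For each value $u$ of $M$ with
positive probability, put $f_u:=p_{K^n|M}(\cdot|u)^{1/s}$, read as $f_u\equiv1$
if $s=\infty$. There are at most $\e^{nR_\A}$ of these functions, and each has
$\|f_u\|_s=1$. Since $M$ is a function of $Z^n$, Proposition~\ref{pro:norm}
gives
\begin{equation}
\Ex[f_M(K^n)]=\Ex[T_nf_M(Z^n)]
\leq\Ex\left[\bigl\|(T_nf_u(Z^n))_u\bigr\|_r\right]
\leq\gamma^n\e^{nR_\A/r}.
\label{eq:moment}
\end{equation}
Substituting this into Lemma~\ref{lem:hash}, we obtain
\[
\EA[\Lambda(A)]\leq\frac{nR}{\log2}\exp\left\{-n\,
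\frac{\tilde\Omega^{(\mu,\alpha)}-\alpha(\mu R_\A+\bar\mu R)}{1+\alpha}\right\}.
\]
The left side does not depend on $(\mu,\alpha)$, so the fraction in the
exponent may be replaced by its supremum $G$. Since $\Lambda\geq0$ and
$\mathcal{C}_n$ contains at least half of the matrices, the average of
$\Lambda$ over $\mathcal{C}_n$ is at most $2\EA[\Lambda(A)]$. Part b) follows
from $\sup_{p_X}\Delta^{(n)}\leq\Lambda(A)$ and $2/\log2<3$.
\end{IEEEproof}

\begin{remark}
Proposition~\ref{pro:norm} also yields the converse \cite[Theorem 3]{Oo} on
which \cite{OS} relies. Suppose that $K^n$ is decoded from $M$ and a message of
rate at most $R$. Let $f_u$ be the indicator of the set of possible decoder
outputs when $M=u$, so that $\|f_u\|_s\leq\e^{nR/s}$. As in
(\ref{eq:moment}), the probability of correct decoding is at most
$\Ex[f_M(K^n)]\leq\gamma^n\e^{nR_\A/r+nR/s}$. It is therefore at most
$\e^{-nG}\leq\e^{-nF}$.
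\end{remark}

\appendix

\subsection{Proof of Theorem~\ref{th:counter}}

\noindent\underline{\it Positivity of $F$:}
Take $(\mu,\alpha)=(1/2,1)$. By the Cauchy--Schwarz inequality and the
uniformity of $K$, the expectation in (\ref{eq:Omega}) is at most
\[
\Bigl(\sum_{u,z,k}q(u)\,p_{ZK}(z,k)\,q(k|u)\Bigr)^{1/2}=\frac12.
\]
Thus $\Omega^{(1/2,1)}\geq\log2$, and
$F\geq\frac25\left(1-\frac78\right)\log2>0$.

\noindent\underline{\it Choice of the Source:}
For $0<\theta<1/4$, let $p_\theta$ give mass $\theta$ to each nonzero element
of $\mathbb{F}_4$. Its entropy increases strictly from $0$ to $\log4$, and so
equals $\log2$ at some $\theta_0$. We have $E(R|p_{\theta_0})>0$, and
$E(R|p_\theta)$ is continuous in $\theta$. We can therefore choose
$\theta<\theta_0<\theta'$ so close together that $p_X:=p_\theta$ and
$\nu:=p_{\theta'}$ satisfy, for some $\epsilon>0$,
\begin{equation}
H(p_X)<\log2<H(\nu)-\epsilon,\qquad D(\nu\|p_X)+\epsilon<E(R|p_X).
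\label{eq:choice}
\end{equation}

\noindent\underline{\it Part a):}
Choose $R_0$ with $H(p_X)<R_0<\log2$. Apply Lemmas~\ref{lem:err} and
\ref{lem:hash} at rate $R_0$, with $M=Z^n$ and $s=1$. Since
$p_{K^n|Z^n}(K^n|Z^n)=2^{-n}$, we get $\EA[\Lambda(A)]\to0$. Hence there is a
sequence of codes of rate at most $R_0<R$ with $p_{\rm e}\to0$ and
$I(X^n;\widetilde C^m,Z^n)\to0$. By data processing, its leakage vanishes
uniformly over all encoders of $Z^n$.

\noindent\underline{\it Part b):}
Take a sequence of affine codes satisfying (\ref{eq:err}), and let
$\mathcal{I}:=\{xA:x\in\mathbb{F}_4^n\}$. We first show that
$|\mathcal{I}|>2^n$ for all large $n$. Let $\mathcal{B}_n$ be the set of $x$
with
\[
\nu^n(x)\leq\e^{-n[H(\nu)-\epsilon]}\quad\text{and}\quad
p_X^n(x)\geq\e^{-n[D(\nu\|p_X)+\epsilon]}\,\nu^n(x).
\]
The law of large numbers gives $\nu^n(\mathcal{B}_n)\to1$. If
$|\mathcal{I}|\leq2^n$, then at most $2^n$ sequences are decoded correctly, so
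\[
p_{\rm e}\geq\e^{-n[D(\nu\|p_X)+\epsilon]}
\left(\nu^n(\mathcal{B}_n)-2^n\e^{-n[H(\nu)-\epsilon]}\right).
\]
By (\ref{eq:choice}), this contradicts (\ref{eq:err}) when $n$ is large.

For large $n$, the set $\{xA:x\in\mathbb{F}_2^n\}$ is therefore a proper
$\mathbb{F}_2$-subspace of $\mathcal{I}$. Choose a nonzero
$\mathbb{F}_2$-linear map $\ell:\mathcal{I}\to\mathbb{F}_2$ that vanishes on
it. The bit $M:=\ell(K^nA)$ depends only on the coset
$K^n\oplus\mathbb{F}_2^n$, that is, on $Z^n$. For $n\geq4$ it defines an
encoder in $\mathcal{F}_\A^{(n)}(R_\A)$. The adversary can compute
\[
\ell(\widetilde C^m\ominus b^m)\ominus M=\ell(X^nA)
=\ell_1(X_1)\oplus\cdots\oplus\ell_n(X_n),
\]
where the maps $\ell_t:\mathbb{F}_4\to\mathbb{F}_2$ are $\mathbb{F}_2$-linear
and not all zero. If $\ell_t\neq0$, then $\Pr[\ell_t(X_t)=1]=2\theta$. The
summands are independent, so for such a $t$,
\[
\Delta^{(n)}\geq H(\ell(X^nA))\geq H(\ell_t(X_t))
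=-2\theta\log(2\theta)-(1-2\theta)\log(1-2\theta)=:c>0.
\]
\hfill\IEEEQED

\end{document}
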